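\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\Ef}{\mathsf{E}_{\rm fluctuation}}
\newcommand{\Ec}{\mathsf{E}_{\rm consensus}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\medskip\noindent{\em Step #1.}}

\begin{document}
\title{\bf Opinion Fluctuations in Social Cliques: The Exact Confidence Threshold for Large Cliques and a Critical Clique Fraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the clique bounded confidence model of Zhang, Yuan, Wang, Altafini and Shi. Each of $n$ nodes starts from an independent uniform opinion in $[0,1]$, repeatedly samples a clique of $m$ nodes, and moves towards the clique average if that average is within distance $\eta$. Every $m$-subset can be sampled. Those authors showed that opinions fluctuate forever with positive probability if $4\le m<n\le 2m-2$ and $\eta$ is below a bound of order $m^{-2}$. For all these pairs $(n,m)$ we find the exact threshold $\eta^*(n,m)$: fluctuation has positive probability if and only if $\eta<\eta^*(n,m)$. The threshold is at least of order $1/m$, and it tends to $1-1/(2\alpha)$ when $m/n\to\alpha>1/2$. For $m\ge4$ and all larger $n$, fluctuation has positive probability if $\eta<\frac{m-3}{m(m-1)}$ and probability zero if $\eta\ge\frac{m-2}{m(m-1)}$. We also show that, for $m<n$ and $m/n\to\alpha>0$, the critical clique fraction for typical fluctuation is $4/5$. If $\alpha\le4/5$, every fixed $\eta>0$ gives consensus with probability exponentially close to one. If $\alpha>4/5$ and $0<\eta<5\alpha/4-1$, then with such probability a positive fraction of the nodes fluctuates forever.
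\end{abstract}

\section{Introduction}

Repeated averaging in a connected social network leads to consensus \cite{DeGroot}, whereas real opinions often neither agree nor settle. Models of opinion dynamics try to identify the mechanisms behind this difference. Bounded confidence is a standard explanation of disagreement: in the Deffuant-Weisbuch \cite{DW} and Hegselmann-Krause \cite{HK} models, peers ignore distant opinions and the network settles into clusters. Persistent fluctuation is usually obtained from an extra ingredient, such as agents that are stubborn by assumption \cite{ACFO}. A survey of bounded confidence models is given in \cite{survey}.

Zhang, Yuan, Wang, Altafini and Shi \cite{source} studied identical nodes that apply the confidence test to the average opinion of a random clique. They showed that opinions can then fluctuate forever. For $n$ nodes, cliques of size $m$ and confidence level $\eta$, their main result \cite[Theorem 4]{source} gives fluctuation with positive probability when
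\begin{equation}\label{old}
4\le m<n\le 2m-2,\qquad \eta<\Big(2m+\frac{2m^3}{m-1}\Big)^{-1}.
\end{equation}
(For $m=n$ they prove convergence.) This condition is only sufficient, and its proof uses strongly polarized initial opinions, which are very unlikely in a large network.

In this paper, we replace the bound on $\eta$ in (\ref{old}) by a necessary and sufficient one. For $m\ge4$ we also remove the restriction $n\le2m-2$; in the added range our necessary and sufficient conditions differ by the factor $(m-3)/(m-2)$. We then turn to large networks with uniform initial opinions and $m<n$. There, fluctuation occurs with probability tending to one for some fixed $\eta>0$ exactly when the limiting clique fraction exceeds $4/5$. The basis of these results is a description of all long-run behaviors when $\eta\ge1/m$.

Section 2 specifies the model and the questions. Section 3 states the results, and Section 4 concludes. The proofs are in the Appendix.

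\section{Problem Definition}

\subsection{The Social Network Model}

The node set is $\V=\{1,\dots,n\}$, and a {\it clique} is any subset of $\V$ with $m$ elements. Throughout, $2\le m<n$ and $r:=n-m$. For $x\in\mathbb R^n$ and a clique $S$, let $y_S(x)=\frac1m\sum_{j\in S}x_j$. At each time $t=0,1,\dots$, node $i$ draws a clique $\mathcal N_i(t)$, which may contain $i$, and sets
\begin{equation}\label{model}
x_i(t+1)=\begin{cases}(1-\delta)x_i(t)+\delta\, y_{\mathcal N_i(t)}(x(t)),&\text{if }|y_{\mathcal N_i(t)}(x(t))-x_i(t)|\le\eta,\\ x_i(t),&\text{otherwise,}\end{cases}
\end{equation}
where $0<\delta<1$ and $\eta>0$. In the first case we say that $i$ {\it accepts} the clique, and in the second that it {\it rejects} it. We keep the standing assumptions of \cite{source}.

\medskip
\noindent{\bf A1}. The cliques $\mathcal N_i(t)$ are independent of each other and of $x(0)$. The law of $\mathcal N_i(t)$ does not depend on $t$ and gives positive probability to every clique.

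\medskip
\noindent{\bf A2}. The initial opinions are independent and uniform on $[0,1]$.

\begin{definition}
$\Ec$ is the event that all opinions converge to a common limit. $\Ef$ is the event that some opinion does not converge.
\end{definition}

\subsection{Related Work}

The closest work is \cite{source}. Our examples of fluctuation borrow its idea of placing a mobile node between two extreme groups. Zhang and Zhao \cite{ZZ} use order statistics to bound the probabilities of convergence and consensus under this type of update, and observe fluctuations in simulations. Averaging over several selected peers appears earlier in the long-range Deffuant-Weisbuch model of Zhang and Hong \cite{ZH}, who prove almost sure consensus for large confidence bounds. Zhang, Hong and Hu \cite{ZHH} study fluctuations under such aggregative interactions. A recent example of non-convergence by a different mechanism, heterogeneous influence radii, is given in \cite{HOW}.

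Our proofs treat the random selections as controls. This viewpoint is not new: Chen, Su, Mei and Bullo \cite{CSMB} use it to prove convergence of the heterogeneous Deffuant-Weisbuch model.

\subsection{Problems of Interest}

\begin{itemize}
\item[{\bf Q1}.] What does a trajectory without consensus look like in the long run?
\item[{\bf Q2}.] For which $(n,m,\delta,\eta)$ is $\PP(\Ef)>0$?
\item[{\bf Q3}.] When is fluctuation the typical outcome in a large network?
\end{itemize}

\section{Main Results}

\subsection{Almost Sure Convergence Conditions}

\begin{definition}\label{pinned}
A trajectory is {\em pinned} if there are numbers $\ell<u$ and a partition $\V=F_-\cup M\cup F_+$, with $|F_-|>r$ and $|F_+|>r$, such that the following hold.
\begin{itemize}
\item[(i)] Each node $i\in F:=F_-\cup F_+$ has a constant opinion $x_i^*$ from some time on. Moreover $x_i^*\le\ell-\eta$ on $F_-$ and $x_i^*\ge u+\eta$ on $F_+$.
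\item[(ii)] The mean of $(x_i^*)_{i\in F}$ without its $r$ largest entries is $\ell$. The mean without its $r$ smallest entries is $u$.
\item[(iii)] Each $i\in M$ satisfies $\liminf_{t\to\infty} x_i(t)=\ell$ and $\limsup_{t\to\infty} x_i(t)=u$.
\end{itemize}
\end{definition}

\begin{theorem}\label{T1}
Let $\eta\ge1/m$. Almost surely, the trajectory reaches consensus or is pinned. In the pinned case, $M$ is empty only if at time $0$ no node is within $\eta$ of any clique average, so that nobody ever moves.
\end{theorem}

Thus for $\eta\ge1/m$ a network that moves at all never converges to several clusters. Next, with $k=\lfloor (n-1)/2\rfloor$, define
\begin{equation}\label{star}
\eta^*(n,m)=\begin{cases}\dfrac{k-r}{2k-r},&m<n\le2m-3,\\[3mm] \dfrac{m-2}{m(m-1)},&n\ge2m-2.\end{cases}
\end{equation}

\begin{theorem}\label{T2}
Let $n>m\ge4$ and $\eta\ge\eta^*(n,m)$. Then all opinions converge almost surely.
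\end{theorem}

\subsection{Opinion Fluctuations}

The condition of Theorem \ref{T2} is exact for all pairs $(n,m)$ in (\ref{old}).

\begin{theorem}\label{T3}
Let $n>m\ge4$.
\begin{itemize}
\item[(i)] If $n\le2m-2$, then $\PP(\Ef)>0$ if and only if $\eta<\eta^*(n,m)$.
\item[(ii)] If $n\ge2m-1$, then $\PP(\Ef)>0$ whenever $\eta<\frac{m-3}{m(m-1)}=\frac{m-3}{m-2}\,\eta^*(n,m)$.
\end{itemize}
\end{theorem}

In the last theorem, $\delta$ and the selection laws may depend arbitrarily on $n$, subject to $0<\delta<1$ and A1.

\begin{theorem}\label{T4}
Fix $\eta>0$ and $\eps>0$, and let $n\to\infty$ with $m<n$ and $m/n\to\alpha\in(0,1]$. There is $\kappa>0$ such that the following hold for all large $n$.
\begin{itemize}
\item[(i)] If $\eta<\frac54\alpha-1$, then $\PP(\Ef)\ge1-e^{-\kappa n}$. Moreover, with probability at least $1-e^{-\kappa n}$ the trajectory is pinned with $|M|\ge(\eta+1-\alpha-\eps)n$ and $u-\ell\ge1-\alpha-\eps$.
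\item[(ii)] If $\eta>\alpha-2\sqrt{\alpha(1-\alpha)}$, then $\PP(\Ec)\ge1-e^{-\kappa n}$.
\end{itemize}
In particular, (ii) applies to every $\eta>0$ if $\alpha\le4/5$, and (i) applies to all small $\eta>0$ if $\alpha>4/5$.
\end{theorem}

\subsection{Further Discussions}

None of the thresholds depends on $\delta$ or on the selection laws. For $(n,m)=(20,15)$, the bound in (\ref{old}) is about $0.002$, while the exact threshold is $4/13$. For $(n,m)=(20,4)$, Theorem \ref{T2} gives convergence whenever $\eta\ge1/6$. The oscillations simulated for these sizes at $\eta=0.2$ in \cite[Example 1]{source} are therefore almost surely transient.

If $m/n\to\alpha>1/2$, then $\eta^*\to1-1/(2\alpha)$. So for $1/2<\alpha\le4/5$ and fixed $\eta<1-1/(2\alpha)$, fluctuation is possible but exponentially unlikely. The difficulty in proving this is that nodes can move before they freeze, so the frozen opinions need not be initial ones. Lemma \ref{back} deals with this by carrying two inequalities backwards in time.

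\section{Conclusions}

For $4\le m<n\le2m-2$ we have determined exactly which confidence levels allow fluctuation. For $m\ge4$ and larger $n$ we have done so up to the factor $(m-3)/(m-2)$. With uniform initial opinions and a small fixed confidence level, typical fluctuation requires a clique fraction above $4/5$, and every such fraction suffices. The exact threshold for $n\ge2m-1$ remains open. So does the typical behavior for $\alpha>4/5$ when $\eta$ lies between the two bounds of Theorem \ref{T4}. Our results concern infinite time and give no bound on the length of transients.

\section*{Appendix}

\section*{A. Proof of Theorem \ref{T1}}

\subsection*{A.1 Preliminaries}

Let $L(x)$ and $U(x)$ be the smallest and largest clique averages. We call cliques attaining them {\it lowest} and {\it highest}. Both functions are nondecreasing in each coordinate. Node $i$ is {\it active} at $x$ if $L(x)-\eta<x_i<U(x)+\eta$. Write $x_{[1]}\le\dots\le x_{[n]}$ for the sorted opinions, and let $g(x)=\max_i(x_{[i+1]}-x_{[i]})$. Let $T^+(x)$ and $T^-(x)$ be the sums of the $r$ largest and the $r$ smallest opinions. Finally, let $\Omega$ be the compact set of accumulation points of the trajectory. We use four elementary facts.

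\begin{itemize}
\item[(P1)] In one step each opinion, and hence each of $y_S$, $L$, $U$, changes by at most $\delta\eta$. The smallest opinion never falls and the largest never rises, so both are constant on $\Omega$. Denote their difference on $\Omega$ by $R$. Almost surely $R<1$, and consensus means $R=0$.
\item[(P2)] $m(U-L)=T^+-T^-\ge x_{[n]}-x_{[1]}$. For the inequality, take a clique containing the lowest node but not the highest, and exchange the two.
\item[(P3)] Suppose that in some step no opinion moves by more than $\delta\theta$, and that $i$ accepts $S$ with $|y_S-x_i|\le\theta$. Then after the step $|y_S-x_i|\le\delta\theta+(1-\delta)\theta=\theta$.
\item[(P4)] Let $g(x)\le m\theta$. If $L<v\le U+\theta$, some clique average lies in $[v-\theta,v)$. If $L-\theta\le v<U$, some clique average lies in $(v,v+\theta]$. Indeed, one passes from a lowest clique to a highest one by repeatedly replacing a member with the next node in sorted order, and each replacement changes the average by at most $\theta$.
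\end{itemize}

\begin{lemma}\label{limit}
Almost surely the following hold.
\begin{itemize}
\item[(i)] Let $x\in\Omega$ and choose any clique $S_i$ for each node $i$. Then $\Omega$ contains a point obtained from $x$ by rule (\ref{model}) with these cliques, where a node with $|y_{S_i}(x)-x_i|=\eta$ may either accept or reject.
\item[(ii)] Suppose that $x(t)\to x^*$ and that some node is within $\eta$ of some clique average at time $0$. Then there is a clique $S$ such that $|x_j^*-x_{j'}^*|\notin(0,m\eta)$ for all $j\in S$ and $j'\notin S$.
\end{itemize}
\end{lemma}
{\it Proof.} Let $O$ range over the open boxes with rational corners and the sets $\{x:|y_S(x)-x_i|\le\eta\}$. This family is countable. By A1 and the conditional Borel-Cantelli lemma, almost surely, for each $O$ visited infinitely often, each choice $(S_1,\dots,S_n)$ is drawn at infinitely many of the visits.

(i) There are times $t_p\to\infty$ at which the given choice is drawn and along which $x(t_p)\to x$. Take an accumulation point of $x(t_p+1)$.

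(ii) If $i$ accepts $S$ at time $t$, then by (P3) it is within $\eta$ of $y_S$ at time $t+1$. If nobody accepts, the state is unchanged. Hence some pair $(i,S)$ is within distance $\eta$ infinitely often. Then $i$ accepts $S$ infinitely often, so $y_S(x^*)=x_i^*$. If $j,j'$ violated the claim, exchanging them would give a clique $S'$ with $0<|y_{S'}(x^*)-x_i^*|<\eta$. By (i), $\Omega$ would contain a second point. \hfill$\square$

\medskip
From now on we work on this almost sure event, and we assume that $R<1$ and that the initial opinions are distinct. A {\it step} from a point of $\Omega$ means an application of Lemma \ref{limit}(i). Theorem \ref{T1} follows from the next lemma, which is proved in A.2 and A.3.

\begin{lemma}\label{structure}
If $0<R<m\eta$, the trajectory is pinned. If in addition some node is within $\eta$ of some clique average at time $0$, then $M\neq\emptyset$.
\end{lemma}

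\subsection*{A.2 Two Extreme Points of the Limit Set}

\step{1} Choose $x\in\Omega$ with the largest number of active nodes. Let $M$ be its set of active nodes. Let $F_-$ and $F_+$ be the inactive nodes below $L(x)$ and above $U(x)$, respectively, and put $F=F_-\cup F_+$. Fix $\theta\in[R/m,\eta)$ such that $L(x)-\theta\le x_i\le U(x)+\theta$ on $M$. Let $K$ be the set of $z\in\Omega$ that agree with $x$ on $F$ and satisfy
\[
z_i\le L(z)\ \text{on }F_-,\qquad L(z)-\theta\le z_i\le U(z)+\theta\ \text{on }M,\qquad z_i\ge U(z)\ \text{on }F_+.
\]
This set is compact and contains $x$. By the choice of $x$, the nodes of $F$ are inactive at every point of $K$.

Call a step from $z\in K$ {\it admissible} if each node of $M$ chooses a clique whose average is within $\theta$, the nodes of $F_-$ choose a highest clique, and those of $F_+$ choose a lowest one. Since $U>L$, the nodes of $F$ reject. By (P1) and (P3), an admissible step ends in $K$.

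\step{2} We find $x^-\in K$ with $x_i^-=L(x^-)$ for all $i\in M$. If $M=\emptyset$, take $x^-=x$. Otherwise let $z$ minimize $\max_{i\in M}z_i$ over $K$. By (P4) there is an admissible step in which the nodes of $M$ above $L(z)$ strictly fall and the other nodes of $M$ choose a lowest clique. If $\max_{i\in M}z_i>L(z)$, this step lowers the maximum. Hence $z_i\le L(z)$ on $M$.

Now let all nodes of $M$ repeatedly choose a currently lowest clique. These steps are admissible, no coordinate decreases, and the inequalities $z_i\le L(z)$ on $M$ persist. The iterates converge and the increments $\delta(L-z_i)$ tend to zero, so the limit is the required point $x^-$.

Symmetrically, there is $x^+\in K$ with $x_i^+=U(x^+)$ on $M$. Put $\ell=L(x^-)$ and $u=U(x^+)$. Since $F$ is inactive on $K$, we have $x_i\le\ell-\eta$ on $F_-$ and $x_i\ge u+\eta$ on $F_+$.

\step{3} Suppose $F_-=\emptyset$. Then the smallest opinion of $x^-$ is $\ell$, and it is held exactly by $M$. Since $\ell<U(x^-)$, (P4) lets all of $M$ strictly rise, contrary to (P1). Thus $F_-\ne\emptyset$.

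A lowest clique of $x^-$ therefore contains an opinion below its average $\ell$, and hence also one above $\ell$. So $|F_+|>r$, and this clique omits exactly $r$ highest nodes of $F_+$. Its members in $M$ equal its average, so $\ell$ is the mean of $(x_i)_{i\in F}$ without the $r$ largest entries. Symmetrically, $|F_-|>r$ and $u$ is the mean without the $r$ smallest entries. Consequently
\begin{equation}\label{width}
(|F|-r)(u-\ell)=T^+_*-T^-_*>0,
\end{equation}
where $T^+_*$ and $T^-_*$ are the sums of the $r$ largest and the $r$ smallest entries of $(x_i)_{i\in F}$.

\subsection*{A.3 Freezing of the Extreme Nodes}

Let $Z$ be the box $\{z:x^-\le z\le x^+\}$, and let $Z_\eps$ be its closed $\eps$-neighborhood in the maximum norm. On $Z_\eps$ all clique averages lie in $[\ell-\eps,u+\eps]$. Hence the trajectory cannot leave $Z_\eps$ unless a node of $F$ moves. It visits each $Z_\eps$ at arbitrarily late times, because $x^-\in\Omega$.

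Suppose that nodes of $F$ move infinitely often. Then such moves occur from states in $Z_\eps$, at arbitrarily late times and for arbitrarily small $\eps$. Pass to a subsequence along which the drawn cliques and the set of moving nodes are fixed, the states converge to some $z\in Z$, and their successors converge to some $z'\in\Omega$.

By symmetry, assume that $j\in F_-$ moves. Since $z_j\le\ell-\eta$ and $L(z)\ge\ell$, we must have $L(z)=\ell$ and $z_j'=\ell-\eta+\delta\eta$. The lowest clique of Step 3 is also lowest at $z$, and it contains $M$. Therefore $z=x^-$. This clique also contains a node of $F_+$, which cannot rise, so $L(z')<\ell+\delta\eta$. For every $i\in M\cup\{j\}$ we obtain
\[
L(z')-\eta<\ell-\eta+\delta\eta\le z_i'\le U(z)<U(z')+\eta .
\]
So $z'$ has more active nodes than $x$, a contradiction.

Hence each $i\in F$ is eventually constant, with value $x_i^*=x_i$, and the trajectory eventually stays in each $Z_\eps$. Thus $\{x^-,x^+\}\subset\Omega\subset Z$, which proves that the trajectory is pinned.

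Finally, suppose that $M=\emptyset$ and that some node is within $\eta$ of a clique average at time $0$. The trajectory converges, so Lemma \ref{limit}(ii) applies. Since $R<m\eta$, all limits are equal, contrary to $R>0$. \hfill$\square$

\section*{B. Proof of Theorem \ref{T2}}

\subsection*{B.1 The Case $R<m\eta$}

Suppose that the trajectory does not converge. By Lemma \ref{structure} it is pinned with $M\ne\emptyset$. Put $h=\min\{|F_-|,|F_+|\}$. Then $r<h\le k$, which forces $n\le2m-3$. By Definition \ref{pinned},
\[
\eta\le\ell-\max_{i\in F_-}x_i^*\le R\,\frac{|F_+|-r}{|F|-r},\qquad
\eta\le\min_{i\in F_+}x_i^*-u\le R\,\frac{|F_-|-r}{|F|-r}.
\]
Hence $\eta<\frac{h-r}{2h-r}\le\frac{k-r}{2k-r}=\eta^*$, a contradiction.

\subsection*{B.2 The Case $R\ge m\eta$}

If $n\le2m-3$, then $\eta^*\ge1/(m-1)$ and this case does not occur. So let $n\ge2m-2$. Translate the opinions so that the smallest and largest on $\Omega$ are $0$ and $R$. Put $G=m\eta$ and $s=R-G\ge0$. From $G\ge\frac{m-2}{m-1}$, $R<1$ and $m\ge4$ we get
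\begin{equation}\label{sG}
(m-2)s<G,\qquad s<2\eta,\qquad G-s>2\eta .
\end{equation}
Call $x\in\Omega$ {\it linked} if $g(x)<G$. The following hold on $\Omega$, as do their mirror images.

\begin{itemize}
\item[(a)] Each node has a choice under which it does not rise. If $x_i\ge L$, it takes a lowest clique. If $x_i<L$, it rejects a highest clique, because $U-L\ge\eta$ by (P2).
\item[(b)] No clique average lies in $(0,\eta)$. Otherwise all nodes at $0$ could rise, contrary to (P1).
\item[(c)] At a linked point, a node with $L<x_i<U+\eta$ can strictly fall, by (P4). Also $L\ge\eta$, by (P4) and (b).
\item[(d)] At a linked point, at most $m-1$ nodes satisfy $x_i\le L$, since otherwise $L=0$. At most $m-2$ nodes satisfy $x_i\le L-\eta$, since $L\le x_{[m-1]}+g(x)/m<x_{[m-1]}+\eta$.
\end{itemize}

\step{1} We show that no point of $\Omega$ has an opinion in $(s,G)$. Suppose otherwise. Choose $0<\eps<\min\{\eta,2\eta-s\}$ so small that $J=[s+\eps,G-\eps]$ has length at least $2\eta$ and the compact set
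\[
K_0=\{x\in\Omega: x_j\in J\text{ for some }j\}
\]
is nonempty. Points of $K_0$ satisfy $g\le G-\eps$, so they are linked.

Let $x\in K_0$ with $x_j\in J$, and put $P=\{i\ne j:x_i>L(x)-\eta\}$. We claim that $|P|\le m-1$. Choose $\theta<\eta$ with $m\theta\ge G-\eps$ and $x_i\ge L(x)-\theta$ on $P$. Let $z$ maximize $\sum_{i\in P}z_i$ over the compact set
\[
K_1=\{z\in\Omega:\ z_j\in J,\ z_i\ge L(z)-\theta\text{ on }P\}.
\]
Make the following step from $z$. Nodes of $P$ below $U(z)$ strictly rise, using a clique average within $\theta$. The other nodes of $P$ do not fall, and therefore stay in place. Node $j$ follows the same rule if it lies in the lower half of $J$ and $z_j\ge L(z)$. All remaining nodes do not rise.

Node $j$ stays in $J$, since it cannot fall when $z_j<L(z)$. The value of $L$ rises by at most $\delta\theta$. Each node of $P$ ends at or above $(1-\delta)(L(z)-\theta)+\delta L(z)=L(z)+\delta\theta-\theta$. So the step ends in $K_1$. By maximality, all nodes of $P$ satisfy $z_i\ge U(z)$, and the claim follows from (d).

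Thus at least $r$ nodes other than $j$ satisfy $x_i\le L-\eta$. Symmetrically, at least $r$ satisfy $x_i\ge U+\eta$. If $n\ge2m-1$, this contradicts (d).

It remains to treat $n=2m-2$. Now there are exactly $m-2$ inactive nodes on each side, and two active nodes $j$ and $j'$. A lowest clique consists of $j$, $j'$ and the lower inactive nodes, and similarly for a highest clique. Hence
\begin{equation}\label{two}
(x_j-L)+(x_{j'}-L)\ge(m-2)\eta\ge2\eta,\qquad m(U-L)\ge R+(m-3)(U-L+2\eta).
\end{equation}
Choose $x\in K_0$ with the smallest sum of opinions. By (\ref{two}) and (c), one of $j,j'$ can strictly fall while nobody rises. This step must leave $K_0$, so
\begin{equation}\label{low}
x_j<s+\eps+\eta<3\eta .
\end{equation}
Since $L\ge\eta$, (\ref{two}) now gives $x_{j'}>L$, so $j'$ can strictly fall. By minimality, $j$ cannot stay in place. Hence all clique averages are within $\eta$ of $x_j$, and $U-L\le2\eta$. But the second part of (\ref{two}) gives $3(U-L)\ge s+3(m-2)\eta\ge s+6\eta$. So $s=0$, $U-L=2\eta$ and $x_j=L+\eta\ge2\eta$. This contradicts (\ref{low}), because $\eps<\eta$.

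\step{2} By Step 1, (\ref{sG}) and (P1), the trajectory has no crossings of $(s,G)$ at late times. Hence there is a partition $\V=\V_0\cup\V_1$ into nonempty sets such that, throughout $\Omega$, the opinions of $\V_0$ lie in $[0,s]$ and those of $\V_1$ lie in $[G,R]$. Write $v=\max_{i\in\V_0}x_i$ and $v'=\min_{i\in\V_1}x_i$. We show that $v'-v\ge G$ on $\Omega$.

Take a point minimizing $v'-v$, and suppose that $v'-v<G$ there. This point is linked. Since $(m-1)v\le(m-1)s<R$, we have $U\ge(v+R)/m>v$. If $v>L-\eta$, a node at $v$ could strictly rise while no node of $\V_1$ rises, contrary to minimality. So $v\le L-\eta$, and $|\V_0|\le m-2$ by (d). Symmetrically $|\V_1|\le m-2$, contrary to $n\ge2m-2$.

\step{3} We show that the opinions of $\V_0$ converge. The proof for $\V_1$ is symmetric.

Suppose $|\V_0|\le m-1$. A lowest clique contains $\V_0$ and a node of $\V_1$. By Step 2 and (\ref{sG}), $mL\ge2v+G>mv$ on $\Omega$. So at all late times the nodes of $\V_0$ lie below every clique average. Their opinions are then nondecreasing, and they converge.

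Suppose $|\V_0|\ge m$. By (b) and (P1), either $L\ge\eta$ throughout $\Omega$ or $L=0$ throughout $\Omega$. In the first case, a lowest clique lies in $\V_0$ and contains the opinion $0$, so $L<v<2\eta\le L+\eta$. At every point of $\Omega$, a node at $v$ can then strictly fall while nobody rises. This is impossible at a point with the smallest sum of opinions. So $L=0$, and at each point of $\Omega$ at least $m$ opinions vanish. Then $v/m\in[0,\eta)$ is a clique average, and (b) gives $v=0$. Thus all opinions of $\V_0$ converge to $0$. \hfill$\square$

\section*{C. Proof of Theorem \ref{T3}}

Necessity in (i) is Theorem \ref{T2}. For sufficiency we give two families of initial states, each of positive probability. In both, {\it low} nodes start in $[0,\eps]$ and {\it high} nodes start in $[1-\eps,1]$, where $\eps>0$ is sufficiently small. The first family proves (ii), and proves (i) for $\eta<\frac{m-2}{m(m-1)}$. The second covers the rest of (i), because $\frac{m-2}{m(m-1)}\ge\frac1{2m}$.

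\subsection*{C.1 Small Confidence Levels}

Let $q=1$ if $n\le2m-2$, and $q=2$ otherwise. Put
\[
\zeta=\frac q{m-1},\qquad \gamma=\frac{1-\zeta}m=\frac{m-1-q}{m(m-1)},
\]
and assume $\eta<\gamma$. Let $I=[2/m,\zeta]$ if $q=2$ and $\eta\ge\zeta/m$. Otherwise let $I=\{\zeta\}$. Take $m-2$ low nodes, $n-m+1$ high nodes, and one middle node within $\eps$ of $I$.

First let $\eps=0$, and let $z\in I$ be the middle opinion. Every clique contains a high node, so its average is at least $1/m>\eta$. Every clique not consisting entirely of high nodes has average at most $1-\gamma<1-\eta$. For the middle node, consider a clique with $p\ge1$ high nodes.
\begin{itemize}
\item If $p>q$, its average is at least $(q+1)/m=\zeta+\gamma>z+\eta$.
\item If $p<q$, then $p=1$, $q=2$, and the clique contains the middle node. Its average is below $z$ by $((m-1)z-1)/m\ge(1-2/m)/m>\eta$.
\item If $p=q$ and the middle node is absent, then $q=2$ and the average is $2/m=\zeta-\zeta/m$. This value either lies in $I$ or is at distance greater than $\eta$ from $I$.
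\item If $p=q$ and the middle node is present, the other members have mean $\zeta$. The average is at distance $\frac{m-1}m(\zeta-z)<\eta$ from $z$.
\end{itemize}
All comparisons with $\eta$ are strict, so they persist for small $\eps>0$. By induction on time, the low nodes never move. The high nodes accept only cliques of high nodes, and so stay in $[1-\eps,1]$. The middle node stays within $\eps$ of $I$, since each update is a convex combination of its opinion and a number within $\eps$ of $I$. It always accepts cliques of the last type.

If $q=1$, there are between $2$ and $m-1$ high nodes, so they never move. Take two cliques of the last type that differ only in their high node. If $q=2$, a clique of the last type contains $m-3\ge1$ of the $m-2$ low nodes. Take two that differ only in one low node. In both cases the two averages differ by a nonzero constant, and the middle node accepts both cliques infinitely often. Hence $x(t)$ does not converge.

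\subsection*{C.2 Large Confidence Levels}

Let $n\le2m-3$ and $\frac1{2m}\le\eta<\eta^*$. Choose $\eps$ with $0<2\eps<\min\{\eta,\eta^*-\eta\}$. Take $k$ low nodes, $k$ high nodes, and $n-2k\ge1$ middle nodes within $\eps$ of $\eta^*$.

Every clique contains between $k-r$ and $k$ low nodes, and likewise for high nodes. The mean of these members lies in $I=[\eta^*-\eps,1-\eta^*+\eps]$. By induction, all clique averages and all middle opinions stay in $I$, and the low and high nodes never move. At time $0$ the lowest clique average is within $\eps$ of $\eta^*$, and hence within $\eta$ of a middle node.

Suppose that $x(t)$ converges. Take $S$ from Lemma \ref{limit}(ii), and a node $j'\notin S$. Since $k>r$, the clique $S$ contains a low node and a high node. If $j'$ is low or high, its limit differs from that of some member of $S$ by an amount in $(0,\eps]$. If $j'$ is a middle node, its limit lies strictly between those of a low and a high member of $S$. It then differs from one of them by an amount in $(0,1/2)$. Since $m\eta\ge1/2$, both cases contradict the choice of $S$. \hfill$\square$

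\section*{D. Proof of Theorem \ref{T4}}

Put $a=m/n$ and $\rho=r/n=1-a$, and take $n$ so large that $\eta\ge1/m$. Let
\[
D=\sup_{v\in[0,1]}\Big|\frac1n\#\{i:x_i(0)\le v\}-v\Big| .
\]
The Dvoretzky-Kiefer-Wolfowitz inequality \cite{Massart} states that $\PP(D>\beta)\le2e^{-2n\beta^2}$ for all $\beta>0$. It therefore suffices to prove the conclusions almost surely on $\{D\le\beta\}$, for a small constant $\beta>0$ and all large $n$.

The quantile function $Q(p)=x_{[\lceil np\rceil]}(0)$ satisfies $|Q(p)-p|\le D$ on $(0,1]$. Integrating gives
\begin{equation}\label{T0}
T^+(x(0))-T^-(x(0))\ge n\rho(a-2D).
\end{equation}
We write $v_+=\max\{v,0\}$.

\subsection*{D.1 A Backward Estimate}

\begin{lemma}\label{back}
If the trajectory is pinned, there is $w\ge u-\ell$ such that
\[
|F|\le n(1-w-\eta+2D),\qquad T^+(x(0))-T^-(x(0))\le(|F|-r)w .
\]
\end{lemma}
{\it Proof.} Choose a time $N$ at which the nodes of $F$ have their final opinions and the nodes of $M$ lie in $[\ell-\eta,u+\eta]$. For $0\le t\le N$, let $[c_t,d_t]$ be the smallest interval containing $[\ell,u]$ and all clique averages at times $t,\dots,N-1$. Between times $t$ and $N$, opinions outside $[c_t-\eta,d_t+\eta]$ do not move, and opinions inside stay inside. So for every $i$,
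\begin{equation}\label{clip}
(c_t-\eta-x_i(t))_+=(c_t-\eta-x_i(N))_+,\qquad (x_i(t)-d_t-\eta)_+=(x_i(N)-d_t-\eta)_+ .
\end{equation}

\step{1} By (\ref{clip}), $x_i(t)\le\max\{x_i(N),d_t+\eta\}$. The $r$ largest opinions at time $N$ are at least $u+\eta$ and have sum $T_*^+$. Together with the mirror argument, this gives
\begin{equation}\label{Tt}
T^+(x(t))\le T_*^++r(d_t-u),\qquad T^-(x(t))\ge T_*^--r(\ell-c_t).
\end{equation}
We deduce that $c_t<c_{t+1}$ and $d_t>d_{t+1}$ cannot both hold. If they did, then $c_t=L(x(t))$, $d_t=U(x(t))$ and $d_t-c_t>u-\ell$. Since $2r<|F|\le n$, (P2), (\ref{width}) and (\ref{Tt}) would give
\[
m(d_t-c_t)\le(|F|-2r)(u-\ell)+r(d_t-c_t)<(|F|-r)(d_t-c_t)\le m(d_t-c_t).
\]

\step{2} Put $e_-=\sum_{i\in F_-}(\ell-x_i^*)$ and $e_+=\sum_{i\in F_+}(x_i^*-u)$. We prove by backward induction on $t$ that
\begin{equation}\label{inv}
\sum_{i\in\V}(c_t-x_i(t))_+\ge e_-,\qquad \sum_{i\in\V}(x_i(t)-d_t)_+\ge e_+ .
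\end{equation}
This is clear for $t=N$. We first record a consequence of the left inequality at a given time $t$. Define
\[
\psi_i=\min\{(c_t-x_i(t))_+,\eta\},\qquad o_i=(c_t-\eta-x_i(t))_+,\qquad o_i^*=(\ell-\eta-x_i(N))_+ .
\]
Then $o_i\le o_i^*$ by (\ref{clip}), and $o_i^*=0$ outside $F_-$. Also $(c_t-x_i(t))_+=\psi_i+o_i$ and $e_-=\eta|F_-|+\sum_i o_i^*$. So the left inequality in (\ref{inv}) gives
\begin{equation}\label{soft}
\sum_{i\in\V}\psi_i\ge\eta|F_-|+\sum_{i\in\V}(o_i^*-o_i)\ge\eta|F_-| .
\end{equation}

Now assume (\ref{inv}) at time $t+1$. By Step 1 and symmetry, we may suppose that $c_t=c_{t+1}$. All clique averages at time $t$ are at least $c_t$, so $(c_t-x_i(t+1))_+\le(c_t-x_i(t))_+$. The left inequality therefore holds at time $t$. If $d_t=d_{t+1}$, the right one follows in the same way.

Otherwise $d_t=y_S(x(t))$ for some clique $S$, and hence
\[
\sum_{i\in\V}(x_i(t)-d_t)_+\ \ge\ \sum_{i\in S}(d_t-x_i(t))_+\ \ge\ \sum_{i\in S}\Big(o_i+\psi_i+\frac{d_t-c_t}{\eta}\,\psi_i\Big).
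\]
The clique $S$ omits $r$ nodes and $\psi_i\le\eta$, so (\ref{soft}) gives $\sum_{i\in S}\psi_i\ge\eta(|F_-|-r)+\sum_{i\in S}(o_i^*-o_i)$. Let $F_-'$ be $F_-$ without its $r$ lowest nodes at time $N$. The right side of the last display is then at least
\[
\sum_{i\in S}o_i^*+(|F_-|-r)(\eta+d_t-c_t)\ \ge\ \sum_{i\in F_-'}(o_i^*+\eta+u-\ell)\ =\ \sum_{i\in F_-'}(u-x_i^*)\ =\ e_+ .
\]
The final equality holds because $u$ is the mean of the frozen opinions in $F_-'\cup F_+$. This completes the induction.

\step{3} Put $c=\max\{c_0,\eta\}$, $d=\min\{d_0,1-\eta\}$ and $w=d-c$. Since $\ell\ge\eta$ and $u\le1-\eta$, we have $c\le\ell<u\le d$. By (\ref{soft}) at time $0$ and $c\ge c_0$,
\[
|F_-|\le\frac1\eta\int_{c-\eta}^{c}\#\{i:x_i(0)\le v\}\,dv\le n\Big(c-\frac\eta2+D\Big).
\]
Symmetrically $|F_+|\le n(1-d-\frac\eta2+D)$. Adding the two bounds proves the first assertion.

The inequalities (\ref{Tt}) at time $0$ remain true with $c,d$ in place of $c_0,d_0$. For instance, if $c=\eta$, then $T_*^--r(\ell-c)\le0\le T^-(x(0))$. By (\ref{width}),
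\[
T^+(x(0))-T^-(x(0))\le(|F|-2r)(u-\ell)+rw\le(|F|-r)w .
\]
This proves the second assertion. \hfill$\square$

\subsection*{D.2 Consensus}

If consensus fails, the trajectory is pinned by Theorem \ref{T1}. Since $|F|>r$, Lemma \ref{back} gives $a-\eta+2D>w>0$. Together with (\ref{T0}), it also gives
\[
\rho(a-2D)\le(a-\eta+2D-w)\,w\le\tfrac14(a-\eta+2D)^2 .
\]
For $2D<a$ this means $\eta\le a+2D-2\sqrt{\rho(a-2D)}$. If $\eta>\alpha-2\sqrt{\alpha(1-\alpha)}$, this is impossible for small $D$ and large $n$. Part (ii) follows.

\subsection*{D.3 Fluctuation}

Let $\eta<\frac54\alpha-1$. For small $D$ and large $n$ we have $D\le\eta$ and $\eta+2D\le\frac54a-1$. Put
\[
\lambda=\frac{1+\eta+2D}{10},\qquad c=3\lambda-D .
\]
Then $a\ge8\lambda$ and $1-2c+\eta=4\lambda$. We claim that all clique averages lie in $[c,1-c]$ at all times.

Suppose that this holds before time $t$. Then $x_i(t)\ge\min\{x_i(0),c\}$ for all $i$, and the nodes starting above $1-c+\eta$ have not moved. Thus $x_i(t)\ge\phi(x_i(0))$, where $\phi(v)=v$ for $v>1-c+\eta$ and $\phi(v)=\min\{v,c\}$ otherwise. The function $\phi$ is nondecreasing, and $a-D\ge1-c+\eta$. Hence
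\begin{align*}
a\big(L(x(t))-c\big)&\ge\int_0^a\big(\phi(p-D)-c\big)\,dp\\
&=\tfrac12\big[(a-D-c)^2-(1-2c+\eta)^2-(c+D)^2\big]
=\tfrac12\big[(a-3\lambda)^2-25\lambda^2\big]\ge0 .
\end{align*}
Symmetrically $U(x(t))\le1-c$. The claim follows by induction.

The $r$ lowest initial opinions are at most $\rho+D<1-7\lambda+D=c-\eta$. These nodes therefore never move, and they remain the $r$ lowest. The same holds for the $r$ highest nodes. So consensus fails, and the trajectory is pinned by Theorem \ref{T1}. The initial opinion $Q(L(x(0)))$ is within $D\le\eta$ of the clique average $L(x(0))$, so $M\ne\emptyset$ and $\Ef$ occurs.

Finally, $T_*^\pm=T^\pm(x(0))$. By (\ref{width}), (\ref{T0}) and Lemma \ref{back},
\[
u-\ell\ge\rho\Big(1-\frac{2D}a\Big),\qquad |M|\ge n(u-\ell+\eta-2D).
\]
For small $D$ and large $n$ these give the bounds in part (i). \hfill$\square$

\end{document}
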